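# Sharp step-size and threshold limits for event-triggered gradient tracking on directed networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This work determines how far the step-size and triggering conditions of Liu and Shi for event-triggered gradient tracking can be relaxed. The local functions are smooth and possibly nonconvex. The weight matrix is doubly stochastic and possibly nonsymmetric, with singular value gap $\delta$. For self-weights bounded below and triggering parameter $\eta\le1$, we prove convergence with step-sizes of order $\delta^{3/2}$ instead of $\delta^2$. On large directed rings, step-sizes of larger order cause divergence for every fixed $\eta$. If all errors permitted by the progress-based threshold may occur, the largest $\eta$ tolerated by all such networks has order $\delta^2$ instead of $\delta^4$. Both limits come from a resonance between two identical consensus loops, so we also give the loops separate gains. The best worst-case step-size then has order $\delta^{5/4}$ under all errors permitted by a fixed $\eta>0$, and order $\delta$ when silent periods have bounded length. One family of networks shows that no gains in $(0,1]$ do better.**

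## I. Introduction

Gradient tracking lets a network of agents find stationary points of a sum of smooth functions with a constant step-size [2], [3]. Its worst-case number of iterations is inversely proportional to that step-size. It is therefore important to know how large the step-size can be on a poorly connected network, particularly when agents skip broadcasts. Connectivity is usually measured by the gap $\delta$ between the two largest singular values of the weight matrix.

Existing analyses with exact communication fall into two groups. Those that allow any doubly stochastic matrix use step-sizes of order $\delta^2$; see [4] for nonconvex problems. The others use spectral structure. Order $\delta$ is obtained in [5] for symmetric matrices whose eigenvalues stay away from $-1$. Exact rates for strongly convex problems and real spectra are derived in [6], and [7] refines the stochastic analysis for diagonalizable matrices. One can also change the method by running many communication rounds per iteration [8].

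Event-triggered methods broadcast only when a local test is met, often with a threshold that decays in time [9], [10]. Liu and Shi [1] instead made the squared threshold equal to $\eta$ times the squared length of the agent's last step. Their conditions require a step-size of order at most $\delta^2$. Unless the weight matrix is close to the identity, they also require $\eta=O(\delta^4)$.

In this work, we find the correct orders without assuming symmetry or diagonalizability. With self-weights bounded below, they are $\delta^{3/2}$ for the step-size and $\delta^2$ for $\eta$ (Theorems 1 and 2). The limit on the step-size holds for the algorithm of [1] with its own scheduler. The limit on $\eta$ concerns arbitrary errors below the threshold, which is the only property of the scheduler used in [1].

We then put a gain on each of the two consensus terms, keeping one communication round per iteration. Theorems 3 and 4 give the following orders for the largest step-size that works on every network with gap $\delta$, as $\delta\to0$.

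| Communication model | Equal gains | Best gains |
|---|---|---|
| Any errors below the threshold, fixed $\eta>0$ | no step-size works | $\delta^{5/4}$ |
| At most $K$ consecutive silent iterations | $\delta^{3/2}/(K+1)$ | $\delta/(K+1)$ |

The case $K=0$ is exact communication. To our knowledge, the second row is new for general doubly stochastic matrices even in that case.

Several ideas come from earlier work. Small-gain arguments were applied to gradient tracking in [3], and push–pull methods [13] already allow different matrices in the two loops. The fragility of higher-order consensus on directed rings is studied in [11]. Cascading two consensus loops with distinct gains is the idea behind the serial consensus of Hansson and Tegling [12] for vehicle formations. Here the loops are also coupled through nonconvex gradients and triggering errors.

Section II states the problem, and Section III introduces the communication models and the gains. Section IV proves convergence, Section V proves the lower bounds, and Section VI concludes.

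## II. Problem Statement and Preliminaries

### A. Basic Set-up

A network of $n\ge2$ agents solves

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where agent $i$ knows only $f_i$ and hears agent $j$ only if $p_{ij}>0$. We use the assumptions of [1].

*Assumption 1:* The matrix $P=[p_{ij}]$ is nonnegative and doubly stochastic, its graph is connected, and $p=\min_ip_{ii}>0$.

*Assumption 2:* Every $\nabla f_i$ is $L$-Lipschitz, and $f^*=\inf f>-\infty$.

Write $W=I-P$ and define

$$\delta=1-\sigma_2(P),\qquad \vartheta=\frac{1-p}{p},\qquad Q=\max_{|z|=1}\|W(zI-P)^{-1}\|.\tag{2}$$

Assumption 1 gives $\delta>0$. Resolvents are always restricted to $\mathbf 1^\perp\subset\mathbb C^n$.

The number $Q$ is a variant of the Ritt resolvent constant and measures how weakly oscillations are damped. Taking $z=1$ shows that $Q\ge1$. For normal $P$, it is the maximum of $|1-\lambda|/(1-|\lambda|)$ over the eigenvalues $\lambda\ne1$. In particular, $Q=1$ for symmetric positive semidefinite $P$.

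### B. ET-DOGT

Bold letters denote stacked local variables, on which $n\times n$ matrices act blockwise. Let $\nabla^{(t)}$ stack the gradients $\nabla f_i(x_i^{(t)})$. The event-triggered gradient tracking algorithm of [1], called ET-DOGT, is

$$\begin{aligned}
\mathbf x^{(t+1)}&=\mathbf x^{(t)}-\alpha\mathbf s^{(t)}-W\hat{\mathbf x}^{(t)}+\alpha W\hat{\mathbf s}^{(t)},\\
\mathbf s^{(t+1)}&=\mathbf s^{(t)}-W\hat{\mathbf s}^{(t)}+\nabla^{(t+1)}-\nabla^{(t)}.
\end{aligned}\tag{3}$$

It starts from $x_i^{(0)}=\hat x_i^{(0)}=x^{(0)}$ and $s_i^{(0)}=\hat s_i^{(0)}=\nabla f_i(x^{(0)})$. Let $q_i=[x_i;\alpha s_i]$. Agent $i$ broadcasts at time $t$, which sets $\hat q_i^{(t)}=q_i^{(t)}$, if

$$\|\hat q_i^{(t-1)}-q_i^{(t)}\|^2\ge\eta\|x_i^{(t)}-x_i^{(t-1)}\|^2.\tag{4}$$

Otherwise it is silent, and $\hat q_i^{(t)}=\hat q_i^{(t-1)}$.

## III. Algorithm Development

### A. Communication Models

*Model A (progress bound):* For $t\ge1$, the estimates are arbitrary subject to

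$$\|\hat q_i^{(t)}-q_i^{(t)}\|^2\le\eta\|x_i^{(t)}-x_i^{(t-1)}\|^2.\tag{5}$$

*Model B (bounded silence):* The estimate $\hat q_i$ is the last value broadcast by agent $i$, and no agent is silent for more than $K$ consecutive iterations.

Exact communication belongs to both models. The scheduler (4) always satisfies Model A. It satisfies Model B if a timeout forces a broadcast after $K$ silent iterations.

For $\eta\le1$, it satisfies Model B with $K=0$ and needs no timeout. Indeed, if $\hat q_i^{(t-1)}=q_i^{(t-1)}$, the left side of (4) is at least $\|x_i^{(t)}-x_i^{(t-1)}\|^2$, so the agent broadcasts again.

### B. Optimization Algorithm

For gains $a,b\in(0,1]$ and the same initialization, consider

$$\begin{aligned}
\mathbf x^{(t+1)}&=\mathbf x^{(t)}-\alpha\mathbf s^{(t)}-aW\hat{\mathbf x}^{(t)}+\alpha bW\hat{\mathbf s}^{(t)},\\
\mathbf s^{(t+1)}&=\mathbf s^{(t)}-bW\hat{\mathbf s}^{(t)}+\nabla^{(t+1)}-\nabla^{(t)}.
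\end{aligned}\tag{6}$$

The messages have the same form as in (3). When $a=b$, this is (3) with $P$ replaced by $P_a=I-aW$. The two loops then have the same poles, and the second amplifies the oscillation produced by the first. Unequal gains separate the poles.

We call $(\alpha,a,b)$ *admissible* for a network and a model if the agents reach consensus and $\sum_i\nabla f_i(x_i^{(t)})\to0$. This must hold for every problem satisfying Assumption 2, every $x^{(0)}$, and all estimates allowed by the model.

## IV. Rate Analysis

### A. Analysis Set-up

For a stacked vector $\mathbf x$, let $\bar x$ be the average of its blocks, $\bar{\mathbf x}=\mathbf 1\otimes\bar x$, and $\tilde{\mathbf x}=\mathbf x-\bar{\mathbf x}$. Define

$$\mathbf y=\alpha\mathbf s,\qquad \mathbf e_x=\hat{\mathbf x}-\mathbf x,\qquad \mathbf e_s=\alpha(\hat{\mathbf s}-\mathbf s),$$

$$\mathbf v^{(t)}=\mathbf x^{(t)}-\mathbf x^{(t-1)},\qquad \mathbf u^{(t)}=\alpha(\nabla^{(t)}-\nabla^{(t-1)}),$$

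with $\mathbf v^{(0)}=\mathbf u^{(0)}=0$. For a horizon $T$, let $\|\mathbf v\|_T^2=\sum_{t=0}^T\|\mathbf v^{(t)}\|^2$, and put

$$V=\|\mathbf v\|_T,\qquad E_x=\|\mathbf e_x\|_T,\qquad E_s=\|\mathbf e_s\|_T,$$

$$h=\alpha L,\qquad F=f(x^{(0)})-f^*,\qquad D=\sqrt{2\alpha nF},\qquad y_0=\|\tilde{\mathbf y}^{(0)}\|.$$

Smoothness gives $\|\mathbf u\|_T\le hV$. The symbol $\lesssim$ hides absolute constants only. Assumptions 1 and 2 are in force throughout this section.

*Lemma 1:* If $h\le1$, the iterates of (6) satisfy

$$V\le D+2h\|\tilde{\mathbf x}\|_T+\|\tilde{\mathbf v}\|_T.\tag{7}$$

If also $h\|\tilde{\mathbf x}\|_T\lesssim D+y_0/\sqrt h$ for all $T$, then

$$\sum_{t=0}^\infty\Big(\|\nabla f(\bar x^{(t)})\|^2+\frac{L^2}{n}\|\tilde{\mathbf x}^{(t)}\|^2\Big)\lesssim\frac1\alpha\Big(F+\frac{\|\tilde{\mathbf s}^{(0)}\|^2}{nL}\Big).\tag{8}$$

This is a summed form of the usual descent estimate [1, Lemma 1] and is proved in the Appendix. Parameters for which (8) always holds are admissible. The next lemma uses the positive diagonal quantitatively.

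*Lemma 2:* We have $Q^2\le2\vartheta/\delta$. For $|z|=1$ and $R=(zI-P)^{-1}$,

$$\|R\|\le\frac1\delta,\qquad\|(z-1)R\|\le2Q,\qquad\|(z-1)WR\|\le\min\{2Q,4\vartheta\}.$$

For $x\perp\mathbf 1$,

$$\sum_{t\ge0}\|P^tx\|^2\le\frac{\|x\|^2}{\delta},\qquad\sum_{t\ge0}\|WP^tx\|^2\le\vartheta\|x\|^2.$$

*Proof:* The bound on $R$ and the first sum follow from $\|Px\|\le(1-\delta)\|x\|$. The two bounds by $2Q$ follow from $(z-1)R=I-WR$ and $|z-1|\le2$.

Write $P=pI+(1-p)S$. Then $S$ is doubly stochastic, so $\|S\|\le1$. As for any averaged operator [14],

$$\begin{aligned}\|Px\|^2&=p\|x\|^2+(1-p)\|Sx\|^2-p(1-p)\|x-Sx\|^2\\&\le\|x\|^2-\|Wx\|^2/\vartheta.\end{aligned}$$

Telescoping gives the second sum.

Now let $x=Ry$ with $\|y\|=1$. Since $\|x\|-\|Px\|\le1$, the last display gives

$$\|Wx\|^2\le2\vartheta\|x\|.\tag{9}$$

Together with $\|x\|\le1/\delta$, this proves the bound on $Q$.

Finally, $(z-1)x=y-Wx$. If $\|Wx\|\le1$, then $\|(z-1)Wx\|\le2\|W\|\le4(1-p)\le4\vartheta$. Otherwise $|z-1|\|x\|\le2\|Wx\|$, and multiplying (9) by $|z-1|$ gives $|z-1|\|Wx\|\le4\vartheta$. ■

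Let $R_a=(zI-P_a)^{-1}$, and let $\delta_a,\vartheta_a,Q_a$ be the quantities (2) for $P_a$. For $a\le1/2$, the identity $P_a=(1-a)I+aP$ and Lemma 2 give

$$\delta_a\ge a\delta,\qquad\vartheta_a\le2a,\qquad Q_a\le2/\sqrt\delta.\tag{10}$$

We write $\mathbf v(z)=\sum_{t\ge0}\mathbf v^{(t)}z^{-t}$ as a formal series. A proper rational matrix $G$ with all poles inside the unit circle multiplies $\|\cdot\|_T$ by at most $\max_{|z|=1}\|G(z)\|$. This follows by truncating the input at time $T$ and applying Parseval's identity.

*Lemma 3:* The iterates of (6) satisfy

$$\begin{aligned}\tilde{\mathbf x}(z)&=-R_a\big(aW\mathbf e_x(z)+\mathbf r(z)\big),\\ \mathbf r(z)&=zR_b\big(P_b(\tilde{\mathbf y}^{(0)}+\tilde{\mathbf u}(z))-bW\mathbf e_s(z)\big).\end{aligned}\tag{11}$$

In Model A, $E_x,E_s\le\sqrt\eta\,V$. In Model B with $8K\vartheta_b\le1$,

$$E_x\le KV,\qquad E_s\le4KQ_bhV+2K\sqrt{\vartheta_b}\,y_0.\tag{12}$$

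*Proof:* Set $\mathbf r^{(t)}=P_b\tilde{\mathbf y}^{(t)}-bW\mathbf e_s^{(t)}$. Projecting (6) onto $\mathbf 1^\perp$ gives

$$\tilde{\mathbf x}^{(t+1)}=P_a\tilde{\mathbf x}^{(t)}-aW\mathbf e_x^{(t)}-\mathbf r^{(t)},\qquad\tilde{\mathbf y}^{(t+1)}=\mathbf r^{(t)}+\tilde{\mathbf u}^{(t+1)}.$$

Since $\tilde{\mathbf x}^{(0)}=0$, this yields (11). The claim for Model A follows by summing (5).

In Model B, each local error is, up to sign, a sum of at most $K$ recent increments. Hence $E_x\le KV$ and $E_s\le K\|\Delta\mathbf y\|_T$, where $\Delta\mathbf y^{(0)}=0$ and

$$\Delta\mathbf y^{(t+1)}=\mathbf y^{(t+1)}-\mathbf y^{(t)}=\mathbf u^{(t+1)}-bW(\tilde{\mathbf y}^{(t)}+\mathbf e_s^{(t)}).$$

The sequence $bW(\tilde{\mathbf y}+\mathbf e_s)$ has transform

$$z\,bWR_b\big(\tilde{\mathbf y}^{(0)}+\tilde{\mathbf u}(z)\big)+(z-1)\,bWR_b\,\tilde{\mathbf e}_s(z).$$

Lemma 2, applied to $P_b$, gives

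$$\|\Delta\mathbf y\|_T\le2Q_bhV+\sqrt{\vartheta_b}\,y_0+4\vartheta_bE_s.$$

Multiplying by $K$ and absorbing the last term proves (12). ■

### B. Convergence Rates

We first treat the original recursion.

*Theorem 1:* There is an absolute constant $c>0$ with the following property. Suppose Assumptions 1 and 2 hold, $\alpha L\le c\,\delta/Q$, and either

i) Model A holds with $\sqrt\eta\le c/Q^2$, or

ii) Model B holds with $K\vartheta\le c$.

Then the iterates of (3) satisfy (8). Case ii) includes ET-DOGT with any $\eta\le1$.

*Proof:* Let $c\le1/8$. The hidden constants below do not depend on $c$. By (11) with $a=b=1$ and Lemma 2,

$$\begin{aligned}
\|\mathbf r\|_T&\le hV/\delta+y_0/\sqrt\delta+QE_s,\\
\|\tilde{\mathbf x}\|_T&\le QE_x+\|\mathbf r\|_T/\delta,\\
\|\tilde{\mathbf v}\|_T&\le\min\{2Q,4\vartheta\}E_x+2Q\|\mathbf r\|_T.
\end{aligned}$$

We claim that

$$\min\{Q,\vartheta\}E_x\lesssim cV,\qquad\delta E_x\lesssim\frac{cV}Q,\qquad QE_s\lesssim\frac{cV}Q+\frac{y_0}{\sqrt\delta}.$$

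In case i), this follows from $E_x,E_s\le cV/Q^2$. In case ii), the first two bounds follow from $E_x\le KV$ and $\delta Q\le\delta Q^2\le2\vartheta$. For the third, (12) and $Q^2\le2\vartheta/\delta$ give $QE_s\lesssim K\vartheta\,(hV/\delta+y_0/\sqrt\delta)$.

Using $h\le c\delta/Q$, we obtain

$$\|\tilde{\mathbf v}\|_T\lesssim cV+\frac{Qy_0}{\sqrt\delta},\qquad h\|\tilde{\mathbf x}\|_T\lesssim\frac{cV}Q+\frac{y_0}{\sqrt\delta}.$$

For small $c$, (7) now gives $V\lesssim D+Qy_0/\sqrt\delta$. Substituting back gives $h\|\tilde{\mathbf x}\|_T\lesssim D+y_0/\sqrt\delta$. Since $h\le\delta$, Lemma 1 applies. ■

*Remark 1:* By Lemma 2, the conditions on $\alpha$ and $\eta$ hold whenever

$$\alpha L\le c\sqrt{\frac p{2(1-p)}}\;\delta^{3/2},\qquad\eta\le\Big(\frac{c\,p}{2(1-p)}\Big)^2\delta^2.\tag{13}$$

For comparison, take $\beta=1-\delta\ge1/2$ in [1, Lemma 2] and use its notation. The condition $\rho_x>0$ forces $\kappa L^2\lesssim\delta^2$ and $\eta\gamma\lesssim\delta$. The conditions $\rho_s>0$ and $\rho_q>0$ force $\alpha^2\lesssim\kappa\delta^2$ and $\kappa\|W\|^2\lesssim\gamma\alpha^2\delta$. Together they give $\alpha L\lesssim\delta^2$ and $\eta\|W\|^2\lesssim\delta^4$.

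With gains, the conditions no longer involve $p$.

*Theorem 3 is stated here, next to Theorem 1, because the two share a proof method. Theorem 2, the converse of Theorem 1, is in Section V.*

*Theorem 3:* Suppose Assumptions 1 and 2 hold. For a sufficiently small absolute constant $c>0$, the iterates of (6) satisfy (8) in each of the following cases:

i) Model B, $a=b=c/(2K+2)$, and $\alpha L\le ca\delta^{3/2}/2$;

ii) Model B, $a=2b=c/(K+1)$, and $\alpha L\le c\delta\sqrt{ab}$;

iii) Model A with $\eta\le1/\delta$, $a=c/\sqrt{1+\eta}$, $b=ca/\sqrt{1+\eta/\delta}$, and $\alpha L\le c\delta\sqrt{ab}$.

The three bounds on $\alpha L$ have orders $\delta^{3/2}/(K+1)$, $\delta/(K+1)$, and

$$\Phi(\delta,\eta)=\frac{\delta}{(1+\eta)^{1/2}(1+\eta/\delta)^{1/4}}.\tag{14}$$

*Proof:* Case i) is Theorem 1 applied to $P_a$, together with (10).

In the other cases, take $c\le1/8$, so that $b\le a/2$ and $a\le1/2$. Since $R_a^{-1}=(z-1)I+aW$,

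$$(z-1)R_aR_b=\frac{aR_a-bR_b}{a-b},\qquad WR_aR_b=\frac{R_b-R_a}{a-b}.\tag{15}$$

On the unit circle, (15), (10) and Lemma 2 give

$$\|(z-1)R_aR_b\|\le\frac4{a\delta},\qquad\|bWR_aR_b\|\le\frac4{a\delta},\qquad\|(z-1)bWR_aR_b\|\le\frac{16b}{a\sqrt\delta}.$$

We also have $\|R_aR_b\|\le1/(ab\delta^2)$, $\|aWR_a\|\le2/\sqrt\delta$, and $\|(z-1)aWR_a\|\le8a$.

It remains to bound the response to the initial condition. For a unit vector $x\perp\mathbf 1$, the coefficient sequence of $R_bx$ has $\ell_2$ norm at most $1/\sqrt{b\delta}$. That of $R_aR_bx$ therefore has norm at most $1/(a\delta\sqrt{b\delta})$. By (15), that of $(z-1)R_aR_bx$ has norm at most $4/\sqrt{a\delta}$.

Inserting these estimates in (11) gives

$$\begin{aligned}
\|\tilde{\mathbf x}\|_T&\lesssim\frac{E_x}{\sqrt\delta}+\frac{hV}{ab\delta^2}+\frac{y_0}{a\delta\sqrt{b\delta}}+\frac{E_s}{a\delta},\\
\|\tilde{\mathbf v}\|_T&\lesssim aE_x+\frac{hV}{a\delta}+\frac{y_0}{\sqrt{a\delta}}+\frac{bE_s}{a\sqrt\delta}.
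\end{aligned}$$

Because $h\le c\delta\sqrt{ab}$,

$$h\|\tilde{\mathbf x}\|_T+\|\tilde{\mathbf v}\|_T\lesssim cV+\frac{y_0}{\sqrt{a\delta}}+aE_x+\Big(\frac b{a\sqrt\delta}+c\sqrt{\frac ba}\Big)E_s.\tag{16}$$

In both cases $aE_x\le cV$. In case ii), (12) bounds the last term of (16) by a constant times

$$\frac{KhV}\delta+\frac{K\sqrt a\,y_0}{\sqrt\delta}\le cV+\frac{y_0}{\sqrt{a\delta}}.$$

In case iii), $b\sqrt\eta/a\le c\sqrt\delta$ and $b\eta/a\le\sqrt{\eta\delta}\le1$, so the last term is at most $2cV$.

Thus the right side of (16) is $\lesssim cV+y_0/\sqrt{a\delta}$. For small $c$, (7) gives $V\lesssim D+y_0/\sqrt{a\delta}$, and the same bound follows for $h\|\tilde{\mathbf x}\|_T$. Since $h\le a\delta$, Lemma 1 applies. ■

*Remark 2:* Let $T_\epsilon$ be the first time at which the summand in (8) is at most $\epsilon$. Then

$$T_\epsilon\lesssim\frac{F+\|\tilde{\mathbf s}^{(0)}\|^2/(nL)}{\alpha\epsilon}.$$

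The factor $1/\alpha$ is necessary. With identical local functions and exact communication, (6) is gradient descent. On a Huber function with curvature $L$ and slope $\sqrt{2\epsilon}$, it needs at least $(F-\epsilon/L)/(2\alpha\epsilon)$ iterations. The limits on admissible step-sizes below are therefore also lower bounds on worst-case iteration counts.

## V. Lower Bounds

### A. Test Problems

Identify $\mathbb R^2$ with $\mathbb C$. Suppose $W\psi=w\psi$, where $w\ne0$ and $|\psi_j|=1$ for all $j$. Then $\sum_j\psi_j=0$. For $0\le\mu\le L$, take

$$f_j(x)=\frac\mu2|x|^2+\operatorname{Re}(\overline{\psi_j}\,x),\qquad x^{(0)}=0,\tag{17}$$

and put $\tau=\alpha\mu$. These functions are convex and satisfy Assumption 2.

*Lemma 4:* Let $bw\ne1$, and let $\gamma_x,\gamma_s\in\mathbb C$ satisfy $|\gamma_x|^2+|\gamma_s|^2\le\eta$. The errors $\mathbf e_x=\gamma_x\mathbf v$ and $\mathbf e_s=\gamma_s\mathbf v$ satisfy Model A. With these errors, (6) fails to reach consensus on (17) if

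$$\begin{aligned}\chi(z)={}&z(z-1+aw)(z-1+bw)\\&+(z-1)\big[\tau(1-bw)z+\gamma_xaw(z-1+bw)-\gamma_sbwz\big]\end{aligned}$$

has a root with $|z|\ge1$.

*Proof:* Inequality (5) is immediate. The iterates have the form $\mathbf x^{(t)}=X^{(t)}\psi$, and $\mathbf u=\tau\mathbf v$. Substituting $\mathbf v(z)=(1-z^{-1})X(z)\psi$ and $\tilde{\mathbf y}^{(0)}=\alpha\psi$ in (11) gives

$$X(z)=-\alpha(1-bw)z^2/\chi(z).$$

This rational function has a pole with $|z|\ge1$, so $X^{(t)}\not\to0$. ■

In particular, for $\tau=\gamma_x=0$, any $z_0\ne1$ on the unit circle can be made a root by choosing $\gamma_s$ with

$$|\gamma_s|=\frac{|z_0-1+aw|\,|z_0-1+bw|}{b\,|w|\,|z_0-1|}.\tag{18}$$

### B. The Original Algorithm

Let $S_n$ be the cyclic shift, $(S_nx)_j=x_{j+1}$. The *directed ring* $P=pI+(1-p)S_n$ is normal. Its eigenvector $\psi_j=e^{2\pi\mathrm ij/n}$ has

$$w=(1-p)(1-e^{2\pi\mathrm i/n}),\qquad|1-w|=1-\delta,\qquad|w|^2=\vartheta\delta(2-\delta).$$

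We have $|w|/\delta\le Q\le\sqrt{2\vartheta/\delta}$. Hence, for fixed $p$ and $n\to\infty$,

$$Q\sim|w|/\delta\sim\sqrt{2\vartheta/\delta},\qquad\arg w\to-\pi/2.\tag{19}$$

*Theorem 2:*

i) Fix $p\in(0,1)$ and $\eta\ge0$. On every sufficiently large directed ring, and for every $\alpha$ with $\alpha L\ge3\delta/Q$, there are strongly convex quadratics on $\mathbb R^2$ satisfying Assumption 2 for which ET-DOGT has unbounded iterates. This holds with or without a common timeout.

ii) Let $P$ be a circulant matrix satisfying Assumption 1 with $Q\ge2$. If $\sqrt\eta\ge2/Q^2$, no step-size is admissible for (3) in Model A.

By (19), both bounds in (13) are therefore sharp up to absolute constants, for each $p$, as $\delta\to0$.

*Proof:* i) Use (17) with $\tau=3\delta/Q$, so that $0<\mu\le L$. In this proof, asymptotic notation refers to $n\to\infty$, with constants depending on $p$ and $\eta$. We have $\delta=\Theta(|w|^2)$ and $\tau=\Theta(|w|^3)$.

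Since $|\psi_j|=1$, the test (4) has the same outcome at every agent. By induction, the agents broadcast together, and $\mathbf x$ and $\mathbf y$ remain multiples of $\psi$. Let $(X,Y)$ be the two coefficients at a broadcast and $(X_k,Y_k)$ those $k$ steps later. Put $\Delta_k=X_{k+1}-X_k$. Until the next broadcast, (3) gives

$$\begin{gathered}\Delta_0=-wX-(1-w)Y,\qquad\Delta_{k+1}=(1-\tau)\Delta_k+wY,\\Y_k=(1-kw)Y+\tau(X_k-X).\end{gathered}\tag{20}$$

*Step 1: silent periods are bounded.* Fix an integer $N>5\sqrt\eta$. We claim that for large $n$ the next broadcast occurs within $2N$ steps. Let $A(k)=\Delta_0+kwY$ for real $k$, and let $M=\max_{[0,2N-1]}|A|$. By (20), $|\Delta_k-A(k)|\le2N\tau M$ for $k<2N$.

Suppose the agents stay silent for $2N$ steps. Then $|X_k-X|<\sqrt\eta\,|\Delta_{k-1}|$ for $k\in\{N,2N\}$, which forces $M>0$. Since $\sum_{j<k}A(j)=kA((k-1)/2)$, both values of $k$ satisfy

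$$\Big|A\Big(\frac{k-1}2\Big)\Big|\le\Big(\frac{\sqrt\eta}N+O(\tau)\Big)M<\frac M5.$$

Every point of $[0,2N-1]$ equals $(1-\theta)\frac{N-1}2+\theta\frac{2N-1}2$ for some $\theta\in[-1,3]$. As $A$ is affine and $|1-\theta|+|\theta|\le5$, we get $M<M$, a contradiction.

*Step 2: every silent period amplifies the state.* For $1\le k\le2N$, (20) gives

$$\begin{aligned}X_k&=(1-kw)X-kY+O(\tau|w||X|+|w||Y|),\\Y_k&=(1-kw)Y-k\tau wX+O(\tau^2|w||X|+\tau|Y|).\end{aligned}$$

Let $\nu=\sqrt{\tau w}$ have positive real part. By (19), $|\nu|=\Theta(\delta)$ and $\operatorname{Re}\nu\sim\sqrt{3/2}\,\delta$. Put $Z_\pm=Y\mp\nu X$. If the next broadcast occurs after $k$ steps, the new values are

$$Z_\pm'=(1-kw\pm k\nu)Z_\pm+o(\delta)(|Z_+|+|Z_-|).$$

Moreover, $|1-kw\pm k\nu|=|1-kw|\pm k\operatorname{Re}\nu+o(\delta)$. Thus $|Z_-|\le|Z_+|$ implies

$$\begin{aligned}|Z_+'|&\ge\big(|1-kw|+k\operatorname{Re}\nu-o(\delta)\big)|Z_+|,\\|Z_-'|&\le\big(|1-kw|-k\operatorname{Re}\nu+o(\delta)\big)|Z_+|.\end{aligned}$$

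The function $k\mapsto|1-kw|$ is convex and equals $1$ at $k=0$ and $1-\delta$ at $k=1$. Hence $|1-kw|\ge1-k\delta$. For large $n$, uniformly in $k$ and the state, it follows that

$$|Z_-'|\le|Z_+'|,\qquad|Z_+'|\ge(1+\delta/5)|Z_+|.$$

Initially $Z_+=Z_-=\alpha$, so $|Z_+|\to\infty$ along the broadcast times. If $X^{(t)}$ were bounded, the first identity in (20) would bound $Y$ at those times, and hence $Z_+$. The iterates are therefore unbounded.

ii) A circulant matrix has a basis of eigenvectors with entries of modulus one. Choose one whose eigenvalue $\lambda=1-w$ satisfies $Q=|w|/(1-|\lambda|)$. Since $Q\ge2$, we have $\lambda\ne0$. For $z_0=\lambda/|\lambda|$,

$$|z_0-\lambda|=|w|/Q,\qquad|z_0-1|\ge|w|-|w|/Q\ge|w|/2.$$

Then (18) with $a=b=1$ gives $|\gamma_s|\le2/Q^2$, and Lemma 4 applies for every $\alpha$. ■

### C. Arbitrary Gains

For an even $m\ge30$, let $\delta=1-\cos(\pi/m)$ and couple two directed rings by

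$$P=\frac{I+S_m}2\otimes\begin{bmatrix}1-\delta/2&\delta/2\\\delta/2&1-\delta/2\end{bmatrix}.\tag{21}$$

This matrix is normal, satisfies Assumption 1, and has gap $\delta$. The gaps for consecutive even $m$ differ by a bounded factor.

We use three eigenvalues of $W$, each with an eigenvector whose entries have modulus one. They are $\delta$, $1$, and $\omega=(1-e^{2\pi\mathrm i/m})/2$. The last satisfies

$$\operatorname{Re}\omega=|\omega|^2\le2\delta,\qquad|\omega|\le1/9.$$

*Theorem 4:* Let $a,b\in(0,1]$, and suppose $(\alpha,a,b)$ is admissible on the network (21).

i) In Model B, $\alpha L\le4\delta/(K+1)$. If $a=b$, then $\alpha L\le102\,\delta^{3/2}/(K+1)$.

ii) In Model A, $\alpha L\lesssim\Phi(\delta,\eta)$. If $a=b$, then $\eta<36\delta$.

Thus every case of Theorem 3 has the optimal order, even if the gains are tuned to the network.

*Proof:* Steps 1 and 2 use exact communication, so they apply to both models.

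*Step 1: $\alpha L\le2\delta\sqrt{ab}$.* Let $\psi=\mathbf 1\otimes(1,-1)$, so that $W\psi=\delta\psi$. On $\mathbb R$, take $f_j(x)=L\psi_jx^2/2$ and $x^{(0)}=1$. Then $f\equiv0$, and

$$\mathbf x^{(t)}=\bar x^{(t)}\mathbf 1+X^{(t)}\psi,\qquad\bar x^{(t+1)}=\bar x^{(t)}-hX^{(t)}.$$

Hence $\tilde{\mathbf y}^{(0)}=h\psi$ and $\tilde{\mathbf u}^{(t+1)}=-h^2X^{(t)}\psi$. By (11),

$$X(z)=\frac{-h(1-b\delta)z}{(z-1+a\delta)(z-1+b\delta)-h^2(1-b\delta)}.$$

If $h>2\delta\sqrt{ab}$, the denominator is negative at $z=1$. It then has a real root above $1$, and consensus fails.

*Step 2: if $a=b$, then $\alpha L\le51a\delta^{3/2}$.* Otherwise we may use (17) with $w=\omega$ and $\tau=18a|\omega|^3\le51a\delta^{3/2}$. Put $\lambda=1-a\omega$. For $\gamma_x=\gamma_s=0$, the roots of $\chi(z)/z$ are

$$z_\pm=\lambda\Big(1-\frac\tau2\pm\sqrt{\frac{\tau^2}4+\frac{\tau a\omega}\lambda}\Big).$$

We have $\operatorname{Re}(\omega\bar\lambda)=(1-a)|\omega|^2\ge0$ and $|\lambda|\le1$. The radicand therefore has nonnegative real part and modulus at least $\tau a|\omega|$. Its principal square root has real part at least $\sqrt{\tau a|\omega|/2}=3a|\omega|^2$.

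Since $\tau/2\le a|\omega|^2$ and $|\lambda|\ge1-a|\omega|^2$,

$$|z_+|\ge(1-a|\omega|^2)(1+2a|\omega|^2)>1.$$

By Lemma 4, this contradicts admissibility.

*Step 3: in Model B, $a,b<2/(K+1)$.* This is trivial for $K=0$, so let $k=K+1\ge2$. Use (17) with $w=1$ and $\mu=0$, and let all agents broadcast together. The coefficients of $\mathbf x$ and $\mathbf y$ obey

$$Y^{(t+1)}=Y^{(t)}-b\hat Y^{(t)},\qquad X^{(t+1)}=X^{(t)}-a\hat X^{(t)}-Y^{(t+1)}.$$

Thus $X^{(t)}\to0$ forces $Y^{(t)}\to0$. Broadcasting every $k$ steps gives a triangular period map with eigenvalues $1-ka$ and $1-kb$.

Convergence from the initial state $(0,\alpha)$ requires $b<2/k\le1$. We may instead broadcast at time $1$ and every $k$ steps thereafter. This starts the period map at $(1-b)\alpha(-1,1)$. The two starting states are linearly independent, so both eigenvalues have modulus below one. Hence $a<2/k$.

Steps 1–3 prove i).

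*Step 4: in Model A with $\eta\ge36\delta$, we have $b<6a\sqrt{\delta/\eta}$ and $a<1/\sqrt\eta$.* Take $w=\omega$ and $z_0=(1-b\omega)/|1-b\omega|$. Then

$$|z_0-1+b\omega|=1-|1-b\omega|\le b|\omega|^2.$$

By the triangle inequality,

$$|z_0-1|\ge b|\omega|/2,\qquad|z_0-1+a\omega|\le2\max\{a,b\}|\omega|.$$

So (18) gives $|\gamma_s|\le6\sqrt\delta\max\{a/b,1\}$. By Lemma 4, admissibility requires

$$\sqrt\eta<6\sqrt\delta\max\{a/b,1\}.$$

For $\eta\ge36\delta$, this means $b<6a\sqrt{\delta/\eta}\le a$. In particular, $a\ne b$ and $b<1$.

Next take $w=1$, $\tau=\gamma_s=0$ and $\gamma_x=(2-a)/(2a)$. Then $\chi(-1)=0$, so Lemma 4 requires $\sqrt\eta<\gamma_x<1/a$.

For $\eta\ge36\delta$, Steps 1 and 4 now give

$$\alpha L\le2\sqrt6\,\delta\min\{1,\eta^{-1/2}\}(\delta/\eta)^{1/4}\lesssim\Phi(\delta,\eta).$$

For $\eta<36\delta$, Step 1 gives $\alpha L\le2\delta\lesssim\Phi(\delta,\eta)$. This proves ii). ■

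## VI. Conclusions

This work determined the worst-case orders of the step-size and of the tolerable progress-based error for gradient tracking with doubly stochastic weights. On a directed ring with fixed self-weights and $\eta\le1$, the largest admissible step-size of ET-DOGT has order $n^{-3}$, whereas the conditions of [1] allow at most order $n^{-4}$. Making one consensus gain half of the other allows order $n^{-2}$, also when silent periods have bounded length.

The lower bounds concern the recursion (6) rather than all distributed methods. Those for Model A use errors allowed by (5), which the scheduler (4) need not produce. Two questions therefore remain for that scheduler with $\eta>1$ and no timeout. The first is whether small equal gains attain order $\delta^{3/2}$ on every network. The second is whether unequal gains attain more than the order $\delta^{5/4}$ guaranteed here.

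## Appendix

### A. Proof of Lemma 1

Let $\bar g^{(t)}=\frac1n\sum_i\nabla f_i(x_i^{(t)})$. Since $\mathbf 1^TW=0$, averaging (6) gives $\bar s^{(t)}=\bar g^{(t)}$ and $\bar x^{(t+1)}=\bar x^{(t)}-\alpha\bar g^{(t)}$. Smoothness gives

$$\sqrt n\,\|\nabla f(\bar x^{(t)})-\bar g^{(t)}\|\le L\|\tilde{\mathbf x}^{(t)}\|.\tag{22}$$

The quadratic upper bound for $f$ then yields

$$\alpha n\big(f(\bar x^{(t)})-f(\bar x^{(t-1)})\big)\le-\Big(1-\frac h2\Big)\|\bar{\mathbf v}^{(t)}\|^2+h\|\tilde{\mathbf x}^{(t-1)}\|\|\bar{\mathbf v}^{(t)}\|.$$

Summing over $t$ and using $h\le1$ gives $\|\bar{\mathbf v}\|_T^2\le D^2+2h\|\tilde{\mathbf x}\|_T\|\bar{\mathbf v}\|_T$. Therefore

$$\|\bar{\mathbf v}\|_T\le D+2h\|\tilde{\mathbf x}\|_T,$$

which implies (7).

Under the additional hypothesis, $\|\bar{\mathbf v}\|_T$ and $h\|\tilde{\mathbf x}\|_T$ are both $\lesssim D+y_0/\sqrt h$. By (22),

$$\alpha\sqrt n\,\|\nabla f(\bar x^{(t)})\|\le\|\bar{\mathbf v}^{(t+1)}\|+h\|\tilde{\mathbf x}^{(t)}\|.$$

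Hence $\alpha^2n$ times the left side of (8) is $\lesssim D^2+y_0^2/h=2\alpha nF+\alpha\|\tilde{\mathbf s}^{(0)}\|^2/L$. ■

## References

[1] C. Liu and E. Shi, "Event-triggered distributed nonconvex optimization with progress-based threshold," in *62nd IEEE Conference on Decision and Control*, 2023.

[2] A. Daneshmand, G. Scutari, and V. Kungurtsev, "Second-order guarantees of distributed gradient algorithms," *SIAM Journal on Optimization*, vol. 30, 2020.

[3] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM Journal on Optimization*, vol. 27, 2017.

[4] R. Xin, U. A. Khan, and S. Kar, "An improved convergence analysis for decentralized online stochastic non-convex optimization," *IEEE Transactions on Signal Processing*, vol. 69, 2021.

[5] A. Koloskova, T. Lin, and S. U. Stich, "An improved analysis of gradient tracking for decentralized machine learning," *Advances in Neural Information Processing Systems*, vol. 34, 2021.

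[6] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601, 2026.

[7] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

[8] L. Liang, X. Huang, R. Xin, and K. Yuan, "Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm," arXiv:2312.04928.

[9] G. Carnevale, I. Notarnicola, L. Marconi, and G. Notarstefano, "Triggered gradient tracking for asynchronous distributed optimization," arXiv:2203.02210, 2022.

[10] L. Xu, X. Yi, Y. Shi, K. H. Johansson, T. Chai, and T. Yang, "Distributed nonconvex optimization with event-triggered communication," *IEEE Transactions on Automatic Control*, vol. 69, no. 4, 2024.

[11] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023.

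[12] J. Hansson and E. Tegling, "Closed-loop design for scalable performance of vehicular formations," arXiv preprint, 2024.

[13] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push–pull gradient methods for distributed optimization in networks," *IEEE Transactions on Automatic Control*, vol. 66, no. 1, 2021.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
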